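\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Bursts Through Bufferless Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the timing channel formed by a single server of rate $\mu$ that discards every packet arriving while it is busy. There is no feedback and no limit on the number of packets sent. For exponential service, Tavan, Yates and Bajwa placed the capacity between $0.3340\mu$ and $\mu/e\approx0.3679\mu$ nats per unit time, the latter being the capacity with an infinite buffer. Both bounds are improved here: the capacity lies between $0.3607\mu$ and $0.3648\mu$. Removing the buffer therefore costs less than $2\%$, but more than $0.8\%$. The paper also finds the exact capacity when the service time is a constant plus an exponential variable and the constant is at least $54\%$ of the mean service time. For these servers, removing the buffer costs nothing.
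\end{abstract}

\section{Introduction}

In a timing channel, a message determines when packets are sent, and the receiver must recover it from the times at which they emerge from a queue. Anantharam and Verd\'u \cite{AV} showed that an exponential server of rate $\mu$ with an infinite buffer has capacity $\mu/e$ nats per unit time, with or without feedback.

Tavan, Yates and Bajwa \cite{TYB} introduced the bufferless version of this channel, in which packets that find the server busy are lost. For exponential service (the $\cdot$/M/1 queue), they showed that Poisson codebooks achieve $0.3340\mu$ and that no code exceeds $\mu/e$. The missing buffer thus costs less than $10\%$. Their results leave open whether it costs anything at all. They asked for tighter upper bounds, and for achievable rates that meet the upper bounds for $\cdot$/M/1 and $\cdot$/G/1 queues.

We work with the model and the capacity definition of \cite{TYB}, which place no constraint on the arrival rate, and make three contributions. First, we find an inequality between consecutive inter-departure times that every codeword for the $\cdot$/M/1 queue must obey. It yields a converse strictly below $\mu/e$. Second, we show that codewords made of short, dense bursts of packets outperform Poisson codewords on this queue. Together, these results (Theorems~\ref{thm:upper} and~\ref{thm:lower}) give
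\begin{equation}\label{eq:main}
0.3607\,\mu<C<0.3648\,\mu ,
\end{equation}
an interval more than eight times narrower than that of \cite{TYB}. Third, we determine the capacity exactly when the service time is a constant $\tau$ plus an exponential variable of mean $\sigma$, provided that $\tau/\sigma\ge(1+e)\log(1+1/e)\approx1.165$ (Theorem~\ref{thm:exact}). For these $\cdot$/G/1 queues, bursts attain the general upper bound of \cite{TYB}.

We know of no earlier improvement of either $\cdot$/M/1 bound in \cite{TYB}. A discrete-time bufferless channel is treated in \cite{TYB2}, and the entropy that governs the Poisson rate is put in closed form in \cite{ET}. For queues with an infinite buffer, feedback is known to increase capacity under certain non-exponential service laws \cite{AT,ST}, and hard packet budgets are studied in \cite{FGZ}. Our converse uses the dual capacity bound with a Markov test distribution, a method applied to other channels with memory in \cite{Tha,HSP}. Our achievability proofs aim at the optimal idling law identified in \cite{AV}. They use on--off inputs, which are familiar from the Poisson channel \cite{Wyn,SGK}.

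Section~\ref{sec:model} recalls the model. Section~\ref{sec:conv} develops a family of converse bounds, and Section~\ref{sec:outer} evaluates one of them. Section~\ref{sec:ach} contains the coding theorems, and Section~\ref{sec:concl} concludes. Two elementary estimates are deferred to the Appendix.

Throughout, logarithms are natural, $f_X$ is the probability density function (PDF) of $X$, and $D_0^n=(D_0,\ldots,D_n)$.

\section{System Model}\label{sec:model}

The service times $S_0,S_1,\ldots$ of the admitted packets are independent and identically distributed (iid), have PDF $f_S$ and finite mean $1/\mu$, and are independent of the message. When discussing the $\cdot$/M/1 queue, we choose the unit of time so that $\mu=1$. Rates for other values of $\mu$ follow by scaling.

\subsection{Encoder}
A uniform message $U\in\{1,\ldots,M_n\}$ selects a codeword. We describe a codeword by its set $\A$ of arrival epochs $0=a_0<a_1<\cdots$, where $a_j\to\infty$. This is equivalent to the description by inter-arrival times in \cite{TYB}: repeated epochs have no effect, and a bounded sequence of epochs makes the expected decoding time infinite.

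\subsection{Decoder}
The decoder observes the inter-departure times $D_0^n$. Let $t_i=D_0+\cdots+D_i$ be the epoch of departure $i$, and let $W_i$ be the idling time that follows it. Then
\begin{equation}\label{eq:dyn}
D_0=S_0,\qquad W_i=\min\{a\in\A:a\ge t_i\}-t_i,\qquad D_{i+1}=W_i+S_{i+1}.
\end{equation}
Ties between departures and the arrivals of a codeword have probability zero. Since $W_i$ is a function $w_i$ of $\A$ and $D_0^i$, the output has PDF
\begin{equation}\label{eq:lik}
p(d_0^n|\A)=f_S(d_0)\prod_{i=1}^nf_S(d_i-w_{i-1}).
\end{equation}

\subsection{Capacity}
Let $T_n=\E[t_n]$, averaged over messages and service times.

\begin{defn}[\cite{TYB}]
A rate $R$ is achievable if, for each $\gamma>0$, there are codes with $(\log M_n)/T_n>R-\gamma$ for all large $n$ whose maximum error probability $\epsilon_n$ tends to zero. The capacity $C$ is the largest achievable rate.
\end{defn}

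It is shown in \cite[Thm.~1]{TYB} that
\begin{equation}\label{eq:Cbar}
C\le\overline C(S)=\sup_{W}\frac{I(W;W+S)}{\E[W+S]},
\end{equation}
where $W\ge0$ has finite mean and is independent of $S$. By \cite{AV}, $\overline C(S)$ is also the capacity of the infinite-buffer queue with departure feedback. It equals $\mu/e$ for exponential service.

\section{Converse Theorems}\label{sec:conv}

We begin with the usual dual bound, in the form needed here.

\begin{lem}\label{lem:dual}
For each $n\ge2$, let $Q_n(d_0^n)\ge0$ have integral at most one. Suppose there are constants $R$ and $c_0$ such that, for every $n$ and every codeword $\A$ with $\E[t_n]<\infty$,
\[
\E\left[\log\frac{p(D_0^n|\A)}{Q_n(D_0^n)}\right]\le R\E[t_n]+c_0 .
\]
Then $C\le R$.
\end{lem}
\begin{IEEEproof}
Consider a code with $T_n<\infty$ and output PDF $p(d_0^n)$. The average of the left side over messages is $I(U;D_0^n)+\E[\log(p(D_0^n)/Q_n(D_0^n))]$, and the second term is nonnegative. Fano's inequality now gives $(1-\epsilon_n)\log M_n\le RT_n+c_0+\log2$. Divide by $T_n\ge n/\mu$ and let $n\to\infty$.
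\end{IEEEproof}

For the rest of this section, service is exponential with rate one. Attaining \eqref{eq:Cbar} would call for an idling time $W_i$ that is independent of $D_i$. However, a short $D_i$ followed by a long $W_i$ means that a departure occurred just before the transmitter began a long pause. A transmitter without feedback cannot arrange for this to happen often. The next lemma quantifies the restriction.

Let $m:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing, with limit zero at infinity, and define
\begin{equation}\label{eq:phi}
\phi(x)=\int_0^\infty e^{-s}m(x+s)\,ds,\qquad c=\int_0^\infty e^{-x}\phi(x)\,dx .
\end{equation}
Then $\phi$ is nonincreasing with limit zero, and $\phi-\phi'=m$. We set $m(\infty)=\phi(\infty)=0$.

\begin{lem}\label{lem:key}
In the bufferless $\cdot$/M/1 queue with $\mu=1$, every codeword satisfies
\begin{equation}\label{eq:key}
\sum_{i=1}^{n-1}\E\bigl[m(D_i)W_i+\phi(D_i)\bigr]\le c\E[t_n].
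\end{equation}
\end{lem}
\begin{IEEEproof}
Call $(a_j,a_{j+1})$ gap $j$, and let $g_j$ be its length. Just after $a_j$ the server is busy, and its residual service time is exponential and independent of the past. We may therefore generate the departures from a rate one Poisson process $N$ on $(0,\infty)$, by keeping the first point of $N$ in each gap that contains one.

Let $B_j$ be the event that at most $n-1$ departures precede $a_j$. Let $X_j$ be the time from the last departure before $a_j$ to $a_j$, with $X_j=\infty$ if there is none. Both are determined by $N$ before $a_j$. A departure at $a_j+s$ in gap $j$ has an index $i\in\{1,\ldots,n-1\}$ exactly when $B_j$ holds and $X_j<\infty$. In that case $D_i=X_j+s$ and $W_i=g_j-s$. The contribution of gap $j$ to the left side of \eqref{eq:key} is therefore
\begin{equation}\label{eq:gap}
\E\left[\one_{B_j}\int_0^{g_j}e^{-s}\bigl\{m(X_j+s)(g_j-s)+\phi(X_j+s)\bigr\}ds\right]
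=g_j\E\bigl[\one_{B_j}\phi(X_j)\bigr].
\end{equation}
The equality holds because the integrand is the derivative of $-e^{-s}(g_j-s)\phi(X_j+s)$.

Fix $x>0$, and let $F$ be the event that $N$ has no point in $[a_j-x,a_j]$. Conditioning on $F$ amounts to deleting the points of $N$ in that interval. Deleting points cannot increase the number of gaps that contain a point, so $\Prob[B_j|F]\ge\Prob[B_j]$. (This is a simple case of Harris's correlation inequality.) Since $X_j\le x$ implies $F^c$,
\[
\Prob[B_j,\,X_j\le x]\le\Prob[B_j]\Prob[F^c]\le\Prob[B_j](1-e^{-x}).
\]
Integrating against $-\phi'(x)\,dx$ gives $\E[\one_{B_j}\phi(X_j)]\le c\Prob[B_j]$. Finally, $\sum_jg_j\one_{B_j}=t_{n-1}+W_{n-1}\le t_n$ almost surely. Summing \eqref{eq:gap} over $j$ proves the lemma.
\end{IEEEproof}

We now choose a test distribution whose log-likelihood contains the left side of \eqref{eq:key}.

\begin{thm}\label{thm:family}
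Let $m,\phi,c$ be as in \eqref{eq:phi} and let $r>0$. Let $v$ be a measurable function on $[0,\infty)$, bounded between two positive constants, and write $\hat v(s)=\int_0^\infty e^{-sx}v(x)\,dx$. If
\begin{equation}\label{eq:cond}
e^{m(x)-\phi(x)-1}\,\hat v\bigl(r+m(x)\bigr)\le v(x)\qquad\text{for all }x\ge0,
\end{equation}
then the bufferless $\cdot$/M/1 queue with $\mu=1$ has $C\le r+c$.
\end{thm}
\begin{IEEEproof}
Define
\[
q(y|x)=\frac{v(y)}{v(x)}\exp\bigl\{m(x)-\phi(x)-1-(r+m(x))y\bigr\},\qquad x,y\ge0 .
\]
By \eqref{eq:cond}, $\int q(y|x)\,dy\le1$. Hence $Q_n(d_0^n)=e^{-d_0}\,re^{-rd_1}\prod_{i=2}^nq(d_i|d_{i-1})$ has integral at most one. Fix a codeword with $\E[t_n]<\infty$. Since $D_i=W_{i-1}+S_i$, where $S_i$ has mean one and is independent of $D_{i-1}$, we have for $2\le i\le n$ that
\[
\E\left[\log\frac{e^{-S_i}}{q(D_i|D_{i-1})}\right]
=\E\left[rD_i+m(D_{i-1})W_{i-1}+\phi(D_{i-1})+\log\frac{v(D_{i-1})}{v(D_i)}\right].
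\]
The terms for $i=0$ and $i=1$ are $0$ and $r\E[D_1]-1-\log r$, respectively. Summing and applying Lemma~\ref{lem:key},
\[
\E\left[\log\frac{p(D_0^n|\A)}{Q_n(D_0^n)}\right]\le(r+c)\E[t_n]-1-\log r+\log\frac{\sup v}{\inf v}.
\]
Lemma~\ref{lem:dual} completes the proof.
\end{IEEEproof}

\section{An Explicit Outer Bound}\label{sec:outer}

The choice $m=0$, $v=1$, $r=1/e$ in Theorem~\ref{thm:family} recovers the upper bound of \cite{TYB}. An exponentially decaying $m$ does better.

\begin{thm}\label{thm:upper}
The bufferless $\cdot$/M/1 queue with service rate $\mu$ has capacity $C<0.3648\mu$.
\end{thm}
\begin{IEEEproof}
Take $\mu=1$, $r=0.3606$ and $z=5/3$. With $u=ze^{-11x}\in(0,z]$, let
\[
m(x)=ru,\qquad v(x)=\frac{e^{0.313u}}{1+u}.
\]
Then $\phi=m/12$ and $c=rz/144$, so $r+c<0.36478$. Writing $s=r(1+u)$, condition \eqref{eq:cond} becomes
\begin{equation}\label{eq:cond2}
s\,\hat v(s)\le er\,e^{-0.01755u},\qquad0<u\le z .
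\end{equation}

The function $(e^{0.313u}-1)/u$ is convex, tends to $0.313$ at zero, and is below $0.411$ at $z$. It is therefore at most $0.313+0.059u$ on $(0,z]$. It follows that
\[
1-v(x)\ge uG(u),\qquad G(u)=\frac{0.746}{1+u}-0.059>0 .
\]
Using $e^{-sx}\ge1-sx$ and changing variables, we obtain for every $s>0$ that
\begin{equation}\label{eq:lap}
\frac1s-\hat v(s)\ge\frac1{11}\int_0^zG(y)\,dy-\frac s{121}\int_0^zG(y)\log\frac zy\,dy .
\end{equation}
The first integral is $0.746\log(8/3)-0.059z>0.633$. For the second, integration by parts and the inequality $\log(1+y)\le y/\sqrt{1+y}$ give
\[
\int_0^z\frac{\log(z/y)}{1+y}\,dy=\int_0^z\frac{\log(1+y)}{y}\,dy\le2\bigl(\sqrt{8/3}-1\bigr)<1.266 .
\]
The second integral in \eqref{eq:lap} is thus below $0.746\cdot1.266-0.059z<0.847$. Consequently $s\hat v(s)\le1-0.0575s+0.007s^2$, and \eqref{eq:cond2} follows if
\[
1-0.0575s+0.007s^2\le er\,(1-0.01755u),\qquad s=r(1+u).
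\]
The left side is convex in $u$ and the right side is affine, so only the endpoints need checking. At $u=0$, the left side is below $0.98018$ and the right side exceeds $0.98021$. At $u=z$, the left side is below $0.9512$ and the right side exceeds $0.9515$.
\end{IEEEproof}

With departure feedback, a transmitter can attain $\mu/e$ by sending each packet only after the previous one has left \cite{AV}, and such a scheme never uses a buffer. Theorem~\ref{thm:upper} therefore shows that feedback strictly increases the capacity of the bufferless exponential server, in contrast to the buffered one.

\section{Achievability}\label{sec:ach}

For exponential service, the optimal $W$ in \eqref{eq:Cbar} is a mixture of an atom at zero and an exponential law \cite{AV}. As noted in \cite{TYB}, a codeword cannot produce an idling time of exactly zero. A dense burst of packets comes arbitrarily close, and we first show that this suffices.

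Call $\A\subset[0,\infty)$ a \emph{schedule} if it is unbounded, contains $0$, and is a locally finite union of closed intervals, some of which may be single points. Equations \eqref{eq:dyn} and \eqref{eq:lik} make sense for schedules, with $W_i=0$ whenever $t_i\in\A$. The next lemma combines the standard information density argument \cite{VH} with a step that turns schedules into codewords.

\begin{lem}\label{lem:code}
Let $\A$ be a random schedule independent of the service times. Let $L_n(\A,d_0^n)\ge0$ be measurable functions with $\E[L_n(\A,d_0^n)]\le1$ for almost every $d_0^n$. Suppose there are constants $I,\bar D>0$ such that, with input $\A$, $t_n/n\to\bar D$ in probability and
\[
\Prob\bigl[\log L_n(\A,D_0^n)\le n(I-\gamma)\bigr]\to0\qquad\text{for every }\gamma>0 .
\]
Then $C\ge I/\bar D$.
\end{lem}
\begin{IEEEproof}
Fix $0<\gamma<I/2$, and set $M_n=\lceil e^{n(I-2\gamma)}\rceil$ and $t^*=n(\bar D+\gamma)$. Draw $2M_n$ independent copies of $\A$. The decoder looks for a unique schedule with $L_n>e^{n(I-\gamma)}$. Say that a transmission \emph{fails} if the decoder does not return the message or if $t_n\ge t^*$. By Markov's inequality, each wrong schedule passes the test with probability at most $e^{-n(I-\gamma)}$. The average failure probability therefore tends to zero. Choosing a good realization and keeping its better half gives $M_n$ fixed schedules whose maximum failure probability tends to zero.

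Add $[t^*,\infty)$ to each schedule. This changes nothing on the event $t_n<t^*$, so no failure probability increases. Next, for $\delta\in(0,1]$, retain from each schedule only its boundary points and the multiples of $\delta$ that it contains. The result is a codeword. After a departure at any given epoch, its idling time exceeds that of the schedule by an amount in $[0,\delta]$. Replacing the factors of \eqref{eq:lik} one at a time, we see that the PDF of $D_0^n$ changes in $L^1$ by at most
\[
n\sup_{0\le y\le\delta}\int|f_S(s-y)-f_S(s)|\,ds .
\]
Translation is continuous in $L^1$, so we can choose $\delta=\delta_n$ to make this at most $1/n$. The maximum failure probability of the resulting code still tends to zero.

After time $t^*$ the server never idles for more than one time unit at a stretch. Hence
\[
t_n\le t^*+\one\{t_n\ge t^*\}\sum_{i=0}^n(S_i+1).
\]
The $S_i$ are uniformly integrable and $\Prob[t_n\ge t^*]\to0$, so $T_n\le t^*+o(n)$. Thus $(I-2\gamma)/(\bar D+\gamma)$ is achievable, and we let $\gamma\to0$.
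\end{IEEEproof}

\subsection{Achievability for the $\cdot$/M/1 Queue}

Take $\mu=1$. Consider a two-state Markov chain that starts on, turns off at rate $21/8$, and turns on at rate $3/8$. Let the schedule $\A$ be the closure of the set of times at which the chain is on.

The chain is on whenever a packet is admitted. By the strong Markov property, the pairs $(S_i,W_i)$ are iid. Given $S_i=s$, the chain is off at the departure with probability $\frac78(1-e^{-3s})$. In that case $W_i$ is exponential with rate $3/8$, and otherwise $W_i=0$. Therefore $\E[W_i]=\frac78\cdot\frac34\cdot\frac83=\frac74$, and
\begin{equation}\label{eq:time}
t_n/n\to11/4\quad\text{almost surely}.
\end{equation}

The inter-departure times are dependent, but their memory is carried by a single number. For $\theta\in[-\frac25,1]$ and $x\ge0$, define
\begin{gather*}
f_\theta(x)=\theta e^{-x}+(1-\theta)\tfrac38e^{-3x/8},\\
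\psi_1(x)=\tfrac15\bigl(7e^{-3x}-2\bigr),\qquad\psi_0(x)=\tfrac1{145}\bigl(168e^{-29x/8}-23\bigr).
\end{gather*}
Checking the two extreme values of $\theta$ shows that $0<f_\theta(x)\le e^{-3x/8}$. Let
\[
\theta_i=\E[\psi_1(S_i)|D_0^i]\in[-\tfrac25,1],\qquad
\eta(\theta)=\int_0^\infty\frac{f_1^2(\psi_1-\psi_0)^2}{f_\theta}\,dx,\qquad
K(\theta)=\int_0^\infty f_\theta\log\frac{f_\theta}{f_0}\,dx .
\]

\begin{lem}\label{lem:filter}
Given $D_0^i$, the PDF of $D_{i+1}$ is $f_{\theta_i}$. Moreover, with $\alpha=173/3050$,
\begin{align}
\E[\theta_{i+1}|D_0^i]&=-\tfrac1{20},\label{eq:m1}\\
\E[\theta_{i+1}^2|D_0^i]&=\alpha+\bigl(\tfrac4{25}-\alpha-\eta(1)\bigr)\theta_i+\eta(\theta_i)\theta_i^2 .\label{eq:m2}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $P_\theta$ be the law that is exponential with rate $3/8$ with probability $\frac58(1-\theta)$, and zero otherwise. Given $S_i$ and all earlier pairs $(S_j,W_j)$, the law of $W_i$ is $P_{\psi_1(S_i)}$. These variables determine $D_0^i$, and $P_\theta$ is affine in $\theta$. Hence $W_i$ has law $P_{\theta_i}$ given $D_0^i$. Direct integration gives
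\begin{align*}
\int_{[0,x]}e^{-(x-w)}P_\theta(dw)&=f_\theta(x),\\
\int_{[0,x]}e^{-(x-w)}\psi_1(x-w)P_\theta(dw)&=\theta f_1(x)\psi_1(x)+(1-\theta)f_0(x)\psi_0(x).
\end{align*}
Since $S_{i+1}$ is independent of $(D_0^i,W_i)$, the first identity proves the first claim. The same independence gives \eqref{eq:m1}, because $\E[\psi_1(S)]=-1/20$.

By the second identity and Bayes' rule, when $\theta_i=\theta$ and $D_{i+1}=x$,
\[
\theta_{i+1}=\psi_0(x)+\theta\,\frac{f_1(x)\bigl(\psi_1(x)-\psi_0(x)\bigr)}{f_\theta(x)} .
\]
Squaring and integrating against $f_\theta=\theta f_1+(1-\theta)f_0$ yields
\[
\E[\theta_{i+1}^2|D_0^i]=(1-\theta)\int\psi_0^2f_0+\theta\int\bigl\{\psi_1^2-(\psi_1-\psi_0)^2\bigr\}f_1+\theta^2\eta(\theta).
\]
Here $\int\psi_0^2f_0=173/3050$, $\int\psi_1^2f_1=4/25$ and $\int(\psi_1-\psi_0)^2f_1=\eta(1)$, which gives \eqref{eq:m2}.
\end{IEEEproof}

The following estimates are proved in the Appendix.

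\begin{lem}\label{lem:num}
We have $\eta(1)<0.0275$. For all $\theta\in[-\frac25,1]$, $\eta(\theta)\le0.057$ and $K(\theta)\le0.356\,\theta^2$.
\end{lem}

\begin{thm}\label{thm:lower}
The bufferless $\cdot$/M/1 queue with service rate $\mu$ has capacity $C>0.3607\mu$.
\end{thm}
\begin{IEEEproof}
We apply Lemma~\ref{lem:code} to the on--off schedule, with $L_n(\A,d_0^n)=p(d_0^n|\A)/\E[p(d_0^n|\A)]$. By \eqref{eq:lik} and Lemma~\ref{lem:filter},
\begin{equation}\label{eq:dens}
\log L_n(\A,D_0^n)=\sum_{i=1}^n(Y_i-S_i),\qquad Y_i=-\log f_{\theta_{i-1}}(D_i).
\end{equation}
Since $-\log f_0(x)=\log\frac83+\frac38x$,
\begin{equation}\label{eq:Y}
\E[Y_i|D_0^{i-1}]=\log\tfrac83+1-\tfrac58\theta_{i-1}-K(\theta_{i-1}).
\end{equation}
The $Y_i$ have uniformly bounded second moments, because $f_\theta(x)\le e^{-3x/8}$ and $y\log^2y\le3\sqrt y$ on $(0,1]$. Martingale differences are orthogonal. Thus, for each of the sequences $Z_i=\theta_i$, $Z_i=\theta_i^2$ and $Z_i=Y_i$,
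\[
\frac1n\sum_{i=1}^n\bigl(Z_i-\E[Z_i|D_0^{i-1}]\bigr)=o_P(1),
\]
where $o_P(1)$ denotes a term that tends to zero in probability.

Let $V_n=\frac1n\sum_{i=0}^{n-1}\theta_i^2$. By \eqref{eq:m1}, $\frac1n\sum_{i=0}^{n-1}\theta_i=-\frac1{20}+o_P(1)$. In \eqref{eq:m2} we have $\alpha<0.05673$ and $\frac4{25}-\alpha-\eta(1)>0.0757$. Lemma~\ref{lem:num} then gives
\[
V_n\le0.05673-\frac{0.0757}{20}+0.057\,V_n+o_P(1),
\]
so $V_n\le0.0562+o_P(1)$. Combining \eqref{eq:dens}, \eqref{eq:Y}, the bound on $K$, and the law of large numbers for the $S_i$,
\[
\frac1n\log L_n(\A,D_0^n)\ge\log\frac83+\frac1{32}-0.356\cdot0.0562+o_P(1).
\]
The constant on the right exceeds $0.992$. By \eqref{eq:time} and Lemma~\ref{lem:code}, $C\ge0.992/2.75>0.3607$.
\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}. Since $0.3607e>0.98$ and $0.3648e<0.992$, the loss relative to the infinite-buffer queue lies between $0.8\%$ and $2\%$.

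\subsection{Achievability for $\cdot$/G/1 Queues With a Minimum Service Time}

The dependence in the previous scheme arises because a service can end within the burst in which it began. If every service outlasts a burst, this dependence disappears and the upper bound \eqref{eq:Cbar} can be met. To cover general service laws we decode as if the random part of the service time were exponential, an idea taken from \cite{AV,SV}.

\begin{thm}\label{thm:exact}
Let $\tau,\sigma>0$ satisfy
\begin{equation}\label{eq:thr}
\tau/\sigma\ge(1+e)\log(1+1/e),
\end{equation}
and let $\beta$ be the unique positive solution of $\beta\sigma e^{1+\beta\tau}=1$. If the service time has a PDF, $S\ge\tau$ and $\E[S]=\tau+\sigma$, then the bufferless queue has $C\ge\beta$. If in addition $S-\tau$ is exponential, then
\[
C=\overline C(S)=\beta .
\]
\end{thm}
\begin{IEEEproof}
The number $\rho=\beta\sigma$ solves $\rho e^{1+\rho\tau/\sigma}=1$. The left side increases with $\rho$, and by \eqref{eq:thr} it is at least one at $\rho=1/(1+e)$. Hence $\rho\le1/(1+e)$ and $e^{-\beta\tau}=e\rho\le1-\rho$. We can therefore choose $b\in(0,\tau]$ with $e^{-\beta b}=1-\rho$. Let $\Pi$ be a Poisson process of rate $\beta$ on $(0,\infty)$, and take
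\[
\A=\{0\}\cup\bigcup_{x\in\Pi}[x,x+b].
\]

A departure at a fixed time $t\ge\tau$ is followed by the idling time $\max\{\xi-b,0\}$, where $\xi$ is the distance from $t-b$ to the next point of $\Pi$. This idling time is zero with probability $\rho$, and is otherwise exponential with rate $\beta$. Call its law $P^*$.

Now condition on all the service times. The admission epoch $t_i-S_i$ is a stopping time of $\Pi$ by which $W_0,\ldots,W_{i-1}$ are known. Since $S_i\ge b$, the same is true of $t_i-b$. By the strong Markov property, the $W_i$ are iid with law $P^*$, whose mean is $1/\beta-\sigma$. Thus $t_n/n\to\bar D=\tau+1/\beta$.

Define two PDFs by
\[
f^*(x)=\sigma^{-1}e^{-(x-\tau)/\sigma},\qquad q^*(x)=\beta e^{-\beta(x-\tau)},\qquad x>\tau,
\]
both being zero elsewhere. For $y=x-\tau>0$,
\begin{equation}\label{eq:conv}
\int f^*(x-w)P^*(dw)=\beta e^{-y/\sigma}+\beta\bigl(e^{-\beta y}-e^{-y/\sigma}\bigr)=q^*(x).
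\end{equation}
Let $L_n(\A,d_0^n)=\prod_{i=1}^nf^*(d_i-w_{i-1})/q^*(d_i)$ if $d_0,\ldots,d_n$ all exceed $\tau$, and $L_n=0$ otherwise. For fixed $d_0^n$ in the first case, factor $i$ depends only on the points of $\Pi$ in $[t_{i-1}-b,\,t_i-\tau]$. These intervals have disjoint interiors because $b\le\tau$. The factors are therefore independent, and each has mean one by \eqref{eq:conv}. Hence $\E[L_n(\A,d_0^n)]\le1$ for every $d_0^n$.

The equation defining $\beta$ gives, almost surely,
\begin{equation}\label{eq:llr}
\log\frac{f^*(S_i)}{q^*(D_i)}=\beta D_i+1-\frac{S_i-\tau}{\sigma}.
\end{equation}
So $\frac1n\log L_n(\A,D_0^n)\to\beta\bar D$ almost surely, and Lemma~\ref{lem:code} yields $C\ge\beta$.

Finally, suppose that $f_S=f^*$. For any $W\ge0$ with finite mean that is independent of $S$, the identity \eqref{eq:llr} gives
\[
I(W;W+S)\le\E\left[\log\frac{f^*(S)}{q^*(W+S)}\right]=\beta\E[W+S].
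\]
By \eqref{eq:Cbar}, $C\le\overline C(S)\le\beta$.
\end{IEEEproof}

Condition \eqref{eq:thr} holds whenever $\tau\ge0.54\E[S]$. In this range, the shifted exponential law has the smallest capacity among service PDFs with the given mean and lower limit $\tau$. For that law, adding an infinite buffer and feedback does not increase the capacity.

\section{Conclusion}\label{sec:concl}

The bufferless exponential server has capacity between $0.3607$ and $0.3648$ nats per mean service time. The lower bound comes from bursts that imitate zero idling times. The upper bound comes from the dependence between consecutive inter-departure times that such imitation forces. For a shifted exponential server satisfying \eqref{eq:thr}, the dependence can be avoided and the capacity equals $\overline C(S)$. We have not determined the exact $\cdot$/M/1 capacity, and we do not claim that \eqref{eq:thr} is necessary. Our codes also use ever denser bursts as the block length grows, so the capacity under a limit on the arrival rate remains open.

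\appendix[Proof of Lemma~\ref{lem:num}]

\emph{Bounds on $\eta$.} We have $\psi_0(x)-\psi_1(x)=\frac7{145}(5-29e^{-3x}+24e^{-29x/8})$. Hence $J_k=\int_0^\infty e^{-kx/8}(\psi_1-\psi_0)^2dx$ is given by
\[
J_k=\frac{392}{21025}\left(\frac{25}k-\frac{290}{k+24}+\frac{240}{k+29}+\frac{841}{k+48}-\frac{1392}{k+53}+\frac{576}{k+58}\right).
\]
In particular, $\eta(1)=J_8<0.0275$, $J_{13}<0.01135$ and $J_{18}<0.00572$. With $y=e^{-5x/8}\in(0,1]$, bounding a convex function by its chord gives
\[
\frac{f_1(x)^2}{f_{-2/5}(x)}=e^{-13x/8}\,\frac{40}{21-16y}\le e^{-13x/8}\,\frac{40+128y}{21}.
\]
Thus $\eta(-\frac25)\le(40J_{13}+128J_{18})/21<0.057$. Since $1/f_\theta(x)$ is convex in $\theta$, so is $\eta$, and the bound holds on the whole interval.

\emph{Bound on $K$.} Let $X$ have PDF $f_0$, and put $\chi=\frac83e^{-5X/8}-1\in(-1,\frac53]$. Then $K(\theta)=\E[(1+\theta\chi)\log(1+\theta\chi)]$. From $\E[(1+\chi)^k]=(8/3)^k\cdot3/(3+5k)$ we obtain
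\[
\E[\chi]=0,\qquad\E[\chi^2]=\tfrac{25}{39},\qquad\E[\chi^3]<0.238,\qquad\E[\chi^4]<0.801 .
\]
By Taylor's formula,
\[
\frac{K(\theta)}{\theta^2}=\int_0^1(1-u)\E\left[\frac{\chi^2}{1+u\theta\chi}\right]du .
\]
The right side is convex on $[-\frac25,1]$, so it is enough to check the endpoints. At $\theta=1$, $K(1)=\log\frac83-\frac58<0.356$.

At $\theta=-\frac25$, the variable $y=\theta\chi$ satisfies $|y|\le\frac23$, and
\[
(1+y)\log(1+y)=y+\frac{y^2}2-\frac{y^3}6+y^4\sum_{k\ge0}\frac{(-y)^k}{(k+3)(k+4)}.
\]
The last sum is at most its value at $y=-\frac23$, which is $2-\frac{27}{16}\log3<0.15$. Therefore
\[
\frac{K(-2/5)}{(2/5)^2}\le\frac{25}{78}+\frac{0.238}{15}+0.15\cdot0.16\cdot0.801<0.356 ,
\]
which completes the proof.

\end{document}
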